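\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf 1}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\rem}[1]{\smallskip\noindent\textit{Remark #1: }}

\title{Nonnegative Tensor Regression\\ and the Shape of the Signal Region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor regression approximates a coefficient image by a sum of $R$ outer products, and the factors are often required to be nonnegative. We determine what this requirement costs when the image is the indicator of a region, in terms of the best mean squared approximation error in the limit of fine voxels. For a ball in $D$ dimensions the error is of order $R^{-2/D}$ with nonnegative factors and at most $R^{-1}$ with free signs, both up to logarithms. No region with $C^1$ boundary has a better nonnegative exponent than the ball. In three dimensions we find the exponent of every region with real analytic boundary. It is $2/3$ if the coordinate slices cut the boundary in a web of zero curvature, and $3/5$ otherwise. Among ellipsoids, $2/3$ occurs exactly for those aligned with the axes. Free signs give an exponent of at least $3/4$ on all these three-dimensional regions, so the constraint always costs a power of the rank. The lower bound for curved webs uses a recent two-ends Furstenberg inequality.
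\end{abstract}

\section{Introduction}

A regression on brain images has one coefficient per voxel, far more than a study can estimate without further structure. \citet{ZLZ} proposed to write the coefficient array as a sum of $R$ outer products. Their test signals are regions: the coefficient is one on a disk, a triangle or a butterfly, and zero elsewhere. These signals are not of low rank, so the large sample accuracy of the fit is set by an approximation error. At the end of their section on regularization, the same authors mention that parameters are often constrained to be nonnegative. For a region this looks harmless, since the truth is nonnegative and the components become interpretable as parts of it. We ask how much accuracy the constraint actually costs, and which features of the region decide the answer.

Three lines of earlier work come close to this question. The first studies the nonnegative model itself. A best nonnegative approximation always exists \citep{LC}, and there are results on typical ranks \citep{QCL} and lower bounds for the exact nonnegative rank \citep{FP}. The second gives approximation rates for classes of smooth functions with unconstrained factors \citep{BT}, or uses nonnegative tensors to estimate densities \citep{VL}. The third, in communication complexity, relates the approximate nonnegative rank of a matrix to rectangle bounds \citep{KMSY}. We know of no earlier determination of the nonnegative approximation rate of a smooth region in dimension three or more. There are two obvious guesses. Filling the region with boxes gives squared error $R^{-1/(D-1)}$, while a Fourier series with signed factors gives $R^{-1}$ for a ball.

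In this article we show that neither guess is right when $D\ge3$. Up to logarithms, the rate for a ball is $R^{-2/D}$, and no region with $C^1$ boundary does better. For $D=3$, the case of anatomical MRI, we classify all regions with real analytic boundary. Only the exponents $2/3$ and $3/5$ occur, and a third order differential expression of the boundary, its web curvature, decides between them. In particular, tilting an ellipsoid with three unequal axes by an arbitrarily small angle changes its exponent.

The argument has two parts. The first is a pair of elementary results, valid in every dimension, which show that the problem is governed by product sets having about $\sqrt m$ points in each stretch of $m$ voxels. The construction borrows fingerprinting by primes \citep{KR}, whose use for threshold functions goes back to \citet{Nisan}. The converse is a least squares relative of the rectangle bounds. The second part is a sharp count of the points that such a product set can have on a curved surface. Its reduction to incidences between points and curves follows \citet{RSZ}, and its incidence step is modeled on \citet{DO}. That step relies on the recent preprint of \citet{OWY}, which extends \citet{WW}. The lower bounds with exponent $3/5$ are our only rates that depend on it.

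Section \ref{sec:model} sets up the problem, Section \ref{sec:theory} states the approximation results, and Section \ref{sec:est} translates them to estimation. Section \ref{sec:disc} lists open questions. All proofs are in the Appendix.

\section{Model}\label{sec:model}

\subsection{Preliminaries}

A \emph{region} is a nonempty open set $\Omega$ whose closure lies in $(0,1)^D$, $D\ge2$. Its boundary is $C^k$, or real analytic, if near each boundary point $\Omega$ is one side of the graph of such a function over a coordinate hyperplane. We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on $\Omega$ and $D$, and $a\asymp b$ if also $b\lesssim a$. For $R\ge2$, $a\lessapprox b$ means $a\le C(\log R)^Cb$. The cardinality of a finite set $A$ is $|A|$.

When $D=3$, the axial, coronal and sagittal planes cut the boundary in three families of curves, called a web. Where the boundary is a $C^3$ graph $z=f(x,y)$ with $f_xf_y\ne0$, the curvature of this web \citep{BB} is measured by
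\begin{equation}\label{eq:curv}
\partial_x\partial_y\log|f_x/f_y|.
\end{equation}
We call the boundary \emph{flat} if \eqref{eq:curv} vanishes wherever it is defined, for graphs over each of the three coordinate planes. Otherwise we call it \emph{curved}. These words refer to the web, so a sphere is flat. The same curvature governs expansion in the discretized Elekes--R\'onyai problem \citep{RZ}.

\subsection{Nonnegative Tensor Regression Model}

The tensor regression model has systematic part
\[
g(\mu)=\alpha+\gamma^{\sf T}Z+\langle B,X\rangle,\qquad B=\sum_{r=1}^R\beta_1^{(r)}\circ\cdots\circ\beta_D^{(r)},
\]
and the nonnegative model requires $\beta_d^{(r)}\ge0$ entrywise. To separate the effect of the rank from that of the resolution, we first replace vectors by functions. We say that
\[
F(x)=\sum_{r=1}^R\prod_{d=1}^Du_{rd}(x_d),\qquad u_{rd}\in L^2[0,1],
\]
has rank at most $R$, and nonnegative rank at most $R$ if all $u_{rd}\ge0$. Define
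\[
e_R(\Omega)=\inf_{\operatorname{rank}F\le R}\int_{[0,1]^D}(\one_\Omega-F)^2,
\]
and let $e_R^+(\Omega)$ be the same infimum over nonnegative rank at most $R$. No bound or smoothness is imposed on the factors.

\section{Theory}\label{sec:theory}

\subsection{Approximation Rates}

We begin with a result for arrays of any order.

\begin{theorem}[Any Dimension]\label{thm:any}
Let $D\ge2$.
\begin{enumerate}
\item Every region with $C^1$ boundary satisfies $e_R^+(\Omega)\gtrapprox R^{-2/D}$.
\item A ball, or an ellipsoid aligned with the axes, satisfies $e_R^+(\Omega)\lessapprox R^{-2/D}$ and $e_R(\Omega)\lessapprox R^{-1}$.
\end{enumerate}
\end{theorem}

\rem{1}Up to logarithms, squared error $\epsilon$ on a ball is reached at rank $\epsilon^{-1}$ with free signs, but needs rank $\epsilon^{-D/2}$ with nonnegative factors. The two agree for a disk, so planar examples do not reveal the loss.

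\smallskip
In three dimensions the shape of the boundary enters.

\begin{theorem}[Three Dimensions]\label{thm:three}
Let $D=3$.
\begin{enumerate}
\item If the boundary is $C^3$, then $e_R^+(\Omega)\lessapprox R^{-3/5}$ and $e_R(\Omega)\lessapprox R^{-3/4}$.
\item If it is $C^\infty$ and curved, then $e_R^+(\Omega)\ge c_\epsilon R^{-3/5-\epsilon}$ for every $\epsilon>0$.
\item If it is real analytic and flat, then $e_R^+(\Omega)\lessapprox R^{-2/3}$.
\end{enumerate}
Consequently, for every region with real analytic boundary,
\[
e_R^+(\Omega)=\begin{cases}R^{-2/3+o(1)}&\text{if the boundary is flat,}\\ R^{-3/5+o(1)}&\text{if it is curved.}\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:ell}
For an ellipsoid $\{(x-c)^{\sf T}\Sigma(x-c)<1\}$ in three dimensions, the exponent of $e_R^+$ is $2/3$ if $\Sigma$ is diagonal and $3/5$ otherwise.
\end{corollary}

\rem{2}The two theorems give $e_R/e_R^+\lessapprox R^{-1/12}$ for every three-dimensional region with $C^3$ boundary. Nonnegativity therefore costs a power of the rank on each such region, and not only in the worst case.

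\subsection{Construction}

All our upper bounds come from the next lemma, which treats regions defined by an additive inequality.

\begin{lemma}\label{lem:add}
Let $n,M\ge2$, and let $k_1,\dots,k_D$ be measurable integer-valued functions with $|k_d|\le n$. There is a function $F$ of nonnegative rank $O(M^D\log n)$ and of rank $O(M^2\log n)$ such that, at every point,
\[
\Bigl|F(x)-\one\Bigl\{\sum_dk_d(x_d)<0\Bigr\}\Bigr|\lesssim\frac{(\log n)^2}{M}.
\]
\end{lemma}

\rem{3}The components of $F$ are periodic combs in the variables $k_d$. They extend outside the region, but combs with different prime periods rarely overlap there. This is how they improve on boxes without using cancellation.

\subsection{Lower Bounds}\label{sec:lower}

Consider a boundary point at which no coordinate of the normal vanishes. After reflecting some axes, it is the center of a small cube $Q_0$ of dyadic side length on which $\Omega=\{\phi<0\}$, where $\phi$ is $C^1$ and all its partial derivatives are positive. Put the origin at the lowest vertex of $Q_0$. Let $p$ be a large power of two, $\delta=1/p$ and $L=\log p$. Divide $Q_0$ into cells of side $\delta$, label each cell by its upper corner $x$, and define the inner boundary layer
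\[
S=\{x:-c_1\delta\le\phi(x)<0\},\qquad c_1=\max_{Q_0}\partial_D\phi .
\]
Then $|S|\asymp p^{D-1}$, and each line parallel to an axis contains $O(1)$ points of $S$.

Call $A\subset\delta\mathbb Z$ \emph{$K$-sparse} if every half-open interval of length $r\ge\delta$ contains at most $K\sqrt{r/\delta}$ of its points. Let
\[
\mathcal G(K)=\max\frac{|S\cap(A_1\times\cdots\times A_D)|^2}{|A_1|\cdots|A_D|},
\]
where the maximum is over nonempty $K$-sparse sets of cell coordinates.

\begin{proposition}\label{prop:red}
There are $c_0,C_0>0$ such that, for large $p$, $e_R^+(\Omega)\le c_0/p$ implies
\[
R\gtrsim\frac{p^{D-1}}{L^{3D}\,\mathcal G(C_0L)}.
\]
\end{proposition}

\begin{proposition}\label{prop:count}
Let $D=3$. Suppose that the boundary is $C^\infty$, that \eqref{eq:curv} is nonzero at the center of $Q_0$, and that $Q_0$ is small enough. Then $\mathcal G(K)\le C_\epsilon K^3p^{1/3+\epsilon}$ for all $K\ge1$ and $\epsilon>0$.
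\end{proposition}

\rem{4}For three sets of size $m=\sqrt p$, Proposition \ref{prop:count} gives $m^{11/6+\epsilon}$ points near the surface. This is the exponent obtained by \citet{RSZ} for exact incidences on algebraic surfaces. For general sparse sets the power $p^{1/3}$ cannot be lowered, because a smaller one would contradict Theorem \ref{thm:three}(1).

\section{Constrained Estimation}\label{sec:est}

Let $B_p$ be the $p\times\cdots\times p$ array of voxel averages of $\one_\Omega$. Let $m_{R,p}$ be the minimum of $p^{-D}\|B-B_p\|_F^2$ over arrays $B$ of nonnegative rank at most $R$. Every estimator with $R$ nonnegative components has at least this mean squared error per voxel, whatever the sample size, penalty or algorithm. For simplicity we drop $\alpha$ and $Z$.

\begin{proposition}\label{prop:est}
Let $\Omega$ have $C^1$ boundary.
\begin{enumerate}
\item We have $e_R^+(\Omega)-C/p\le m_{R,p}\le e_R^+(\Omega)$.
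\item Let the data be i.i.d.\ from $Y=\langle B_p,X\rangle+\varepsilon$, where $\varepsilon$ is centered normal and independent of $X$, and $E[(\vect X)(\vect X)^{\sf T}]=I$. For fixed $p$ and $R$, the maximum likelihood estimate $\hat B$ in the nonnegative model satisfies $p^{-D}\|\hat B-B_p\|_F^2\to m_{R,p}$ almost surely as the sample size grows.
\end{enumerate}
\end{proposition}

Thus the rates of Section \ref{sec:theory} describe the limiting error of the fit whenever $p\ge2C/e_R^+(\Omega)$. On the root mean squared scale used by \citet{ZLZ}, the limit is $R^{-1/3+o(1)}$ for a three-dimensional ball and $R^{-3/10+o(1)}$ for a tilted ellipsoid.

\section{Discussion}\label{sec:disc}

In three or more dimensions, a nonnegative signal is not by itself a reason to use nonnegative factors. Cancellation between components is what allows a fit to drop sharply at an oblique boundary. Our results are asymptotic in $R$ and do not compare the two models at very small ranks.

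Several questions remain. We have not determined the logarithmic factors, nor whether the exponent $3/4$ for free signs is optimal on curved boundaries. For $D\ge4$ we have matching bounds for aligned ellipsoids but no classification. Finally, our nearly optimal factors are highly irregular, and we do not know whether block relaxation finds fits of the same quality.

\appendix
\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:add}}

After adding constants we may assume that $0\le k_d<2^J$ with $J\lesssim\log n$, and that the inequality is $\sum_dk_d\le T$ with $T$ an integer. We may also assume that it fails somewhere on the lattice cube $[0,2^J)^D$. Partition its lattice solutions into maximal dyadic cubes. For $j<J$, put $a_d=\lfloor k_d/2^j\rfloor$ and let $e_d\in\{0,1\}$ be the parity of $a_d$. The cube of side $2^j$ containing $k$ is one of the maximal cubes exactly when
\[
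2^j\sum_d(a_d+1)\le T+D<2^j\sum_d(a_d+2-e_d).
\]
For fixed $j$ and $e$, this allows at most $D$ values of $\sum_da_d$. Our indicator is therefore a sum of $O(\log n)$ terms
\[
\one_P(x)\,\one\Bigl\{\sum_da_d(x_d)=c\Bigr\},
\]
where $P$ is a product set and $|\sum_da_d-c|\lesssim n$.

Let $\Pi$ be the set of primes in $[M,2M]$, so that $|\Pi|\asymp M/\log M$. Replace the second factor of each term by
\[
\frac1{|\Pi|}\sum_{q\in\Pi}\one\Bigl\{\sum_da_d(x_d)\equiv c\pmod q\Bigr\}.
\]
A nonzero integer of size $O(n)$ has $O(\log n/\log M)$ divisors in $\Pi$. Each term thus changes by $O(\log n/M)$, which gives the error bound.

A congruence modulo $q$ defines a disjoint union of $q^{D-1}$ product sets, which gives the nonnegative rank. Its indicator also equals $q^{-1}\sum_{l=0}^{q-1}\cos\{2\pi l(\sum_da_d-c)/q\}$. Each cosine has rank at most $2^D$, which gives the rank. \qed

\subsection*{Proof of Proposition \ref{prop:red}}

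We may assume $R\le p^D$, since $\mathcal G\ge1$. Take $F$ of nonnegative rank at most $R$ with squared error at most $2c_0/p$, and average both $F$ and $\one_\Omega$ over the cells of $Q_0$. Averaging does not increase the nonnegative rank or the error. We obtain arrays $F$ and $B$ with $\sum_x(F-B)^2\le2c_0p^{D-1}$.

Let $E=\{x:\phi(x)\ge-c_1\delta\}$. This set contains $S$, and a grid point of $E$ stays in $E$ when its coordinates increase. We have $B=1$ on $S$, and $B=0$ at all but $O(p^{D-1})$ points of $E$. For small $c_0$ it follows that
\begin{equation}\label{eq:ab}
\sum_{x\in S}F(x)\gtrsim p^{D-1},\qquad\sum_{x\in E}F(x)^2\lesssim p^{D-1},
\end{equation}
and that $F\le p^D$. In the next two steps we decrease $F$ while preserving \eqref{eq:ab}.

\smallskip\noindent\textit{Step 1: product sets.}
Each component of $F$ is at most $p^D$. Scale its factors to have equal maxima, which are then at most $p$. Setting all factor entries below $p^{-3D}$ to zero changes $F$ by less than $1/p$. Now round the remaining entries down to powers of two, and split each factor into its $O(L)$ level sets. Rounding loses a factor of at most $2^D$. We may therefore assume that
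\[
F=\sum_{r=1}^{R'}\lambda_r\one_{P_r},\qquad P_r=A_{r1}\times\cdots\times A_{rD},\qquad\lambda_r>0,\qquad R'\lesssim RL^D.
\]

\smallskip\noindent\textit{Step 2: sparse sets.}
For a power of two $m\le p$, call $a\in A_{rd}$ \emph{$m$-dense} if $|A_{rd}\cap[a,a+m\delta)|>K\sqrt m$. Fix $d$ and $m$, and let $\mathbf e_d$ be the $d$th unit vector. At a point $x$, the components for which $x_d$ is $m$-dense contribute at most
\[
\frac1{K\sqrt m}\sum_{j=0}^{m-1}F(x+j\delta\mathbf e_d),
\]
where $F=0$ off the grid. As $x$ runs over $S$, the grid points $x+j\delta\mathbf e_d$ lie in $E$. There are at most $m|S|$ of them, and each occurs $O(1)$ times. By the Cauchy--Schwarz inequality and \eqref{eq:ab}, the total contribution on $S$ is $O(p^{D-1}/K)$.

There are $O(L)$ pairs $(d,m)$. If $K$ is a large multiple of $L$, we can thus delete all dense points from all $A_{rd}$ and keep \eqref{eq:ab}. The remaining sets are $2K$-sparse, as one sees by considering the leftmost remaining point of an interval. Put $C_0L=2K$ and $\mathcal G=\mathcal G(C_0L)$.

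\smallskip\noindent\textit{Step 3: comparison with the exterior.}
Number the elements of each $A_{rd}$ from the largest downward, and group those with numbers in $[2^k,2^{k+1})$. This splits $P_r$ into $O(L^D)$ product blocks. Suppose that the block $(k_1,\dots,k_D)$ contains a point $x\in S$. At least $\prod_d2^{k_d}$ points of $P_r$ dominate $x$ coordinatewise, and all of them lie in $E$. So the size of this block is at most $|P_r\cap E|$. Applying the definition of $\mathcal G$ to each block gives
\[
|P_r\cap S|\lesssim L^D\sqrt{\mathcal G\,|P_r\cap E|}.
\]
Since the components are nonnegative, $\sum_r\lambda_r^2|P_r\cap E|\le\sum_EF^2$. Hence
\[
p^{D-1}\lesssim\sum_r\lambda_r|P_r\cap S|\lesssim L^D\sqrt{\mathcal GR'}\Bigl(\sum_EF^2\Bigr)^{1/2}\lesssim L^D\sqrt{\mathcal GR'p^{D-1}},
\]
which is the assertion. \qed

\subsection*{Proof of Theorem \ref{thm:any}}

(1) At a point of $\overline\Omega$ maximizing $\sum_dx_d$, the normal is parallel to $(1,\dots,1)$, so Section \ref{sec:lower} applies. For each $d$ we have $|S\cap\prod_jA_j|\lesssim\prod_{j\ne d}|A_j|$. Taking the geometric mean over $d$ gives
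\begin{equation}\label{eq:triv}
\frac{|S\cap\prod_dA_d|^2}{\prod_d|A_d|}\lesssim\Bigl(\prod_d|A_d|\Bigr)^{(D-2)/D}.
\end{equation}
Thus $\mathcal G(C_0L)\lesssim(L\sqrt p)^{D-2}$. By Proposition \ref{prop:red}, $e_R^+\le c_0/p$ forces $R\gtrsim p^{D/2}L^{2-4D}$. This fails for large $R$ when $p\asymp R^{2/D}(\log R)^8$, so $e_R^+\gtrsim R^{-2/D}(\log R)^{-8}$. Small $R$ are covered by monotonicity.

(2) The region is $\{\sum_d\phi_d(x_d)<0\}$ with quadratic $\phi_d$. Rounding each $\phi_d$ to a multiple of $M^{-2}$ changes it on a set of volume $O(M^{-2})$. Lemma \ref{lem:add} with $n\asymp M^2$ gives squared error $O(M^{-2}\log^4M)$, at nonnegative rank $O(M^D\log M)$ and at rank $O(M^2\log M)$. \qed

\subsection*{Proof of Proposition \ref{prop:count}}

A family $\mathcal F\subset C^2[-2,2]$ is \emph{transversal} with constant $T$ \citep{OPY} if
\[
\inf_\theta\bigl\{|F(\theta)-\tilde F(\theta)|+|F'(\theta)-\tilde F'(\theta)|\bigr\}\ge T^{-1}\|F-\tilde F\|_{C^2}\qquad(F,\tilde F\in\mathcal F).
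\]
We quote the two-ends Furstenberg inequality of \citet[Theorem 1.5]{OWY}, only for one-dimensional families and in a weakened form. For lines it is the case $t=1$ of \citet[Theorem 1.5]{WW}.

\begin{lemma}[Two-Ends Inequality]\label{lem:te}
For every $\eta>0$ there is $\epsilon_1\in(0,1)$ with the following property. Fix $\epsilon_2\in(0,\epsilon_1)$ and $T,C\ge1$, and let $\Delta$ be dyadic and small enough. Let $\mathcal F$ be a $\Delta$-separated subset of the unit ball of $C^2[-2,2]$, transversal with constant $T$, with at most $Cr/\Delta$ members in each ball of radius $r\ge\Delta$. For $F\in\mathcal F$, let $\mathcal P(F)$ consist of at least $M$ dyadic $\Delta$-squares of $[-1,1]^2$ that meet the graph of $F$. Suppose that no disk of radius $\Delta^{\epsilon_1}$ meets more than a fraction $\Delta^{\epsilon_2}$ of them. Then
\[
\Bigl|\bigcup_{F\in\mathcal F}\mathcal P(F)\Bigr|\ge\Delta^{1/2+\eta}M^{3/2}|\mathcal F|.
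\]
\end{lemma}

Write the boundary as $z=f(x,y)$, so that $|z-f(x,y)|\lesssim\delta$ on $S$ and $|f_x|\asymp|f_y|\asymp1$. Taking every $\lceil K\rceil$th element splits a $K$-sparse set into $\lceil K\rceil$ sets that are $2$-sparse. This accounts for the factor $K^3$, and from now on all sets are $2$-sparse. Fix a small $\eta>0$ and a small dyadic constant $\kappa$, and let $\delta$ be small in terms of both. In Steps 1--4, implied constants may depend on $\eta$ and $\kappa$.

Let $A$ and $B$ lie in dyadic intervals of length $\tau\ge\delta^{1/3}$. Let $N$ count the quadruples $(a,a',b,b')\in A^2\times B^2$ with
\[
|f(a,b)-f(a',b')|\lesssim\delta,\qquad a'-a>\kappa\tau .
\]
Steps 1--4 prove that
\begin{equation}\label{eq:quad}
N\lesssim\delta^{-1/3-O(\eta)}|A|^{2/3}|B|^{4/3}.
\end{equation}

\smallskip\noindent\textit{Step 1: localization.}
Each pair $(a,a')$ defines a curve $y\mapsto y'$ through $f(a',y')=f(a,y)$. Let $Y$ be the set of points $(b,b')$ that complete this pair to a counted quadruple. They lie within $O(\delta)$ of the curve.

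Among dyadic intervals $J$ of length $\rho\in[\delta,\tau]$, choose one that maximizes $\rho^{-\eta}|\{(b,b')\in Y:b\in J\}|$, and discard the points with $b\notin J$. At least a fraction $\delta^\eta$ of $Y$ is kept. Moreover,
\begin{equation}\label{eq:frost}
\text{an interval of length $r\rho\ge\delta$ contains $b$ for at most a fraction $O(r^\eta)$ of the new $Y$.}
\end{equation}
At the cost of a factor $L$, we may assume that all curves have the same $\rho$.

\smallskip\noindent\textit{Step 2: transversality.}
Consider the curves that chose a given $J$, and let $y_0$ be its center. Parametrize them by $a$ and by their value $v$ at $y_0$, and write them as $y'=G(a,v,y)$. For fixed $a$, the value $v$ is a bi-Lipschitz function of $a'$, equal to $y_0$ at $a'=a$. Hence $v-y_0$ has a fixed sign and $|v-y_0|\asymp\tau$.

The smooth function $G$ satisfies $G(a,v,y_0)=v$ and $G(a,y_0,y)=y$. Therefore
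\[
G(a,v,y)=y+(v-y_0)+(v-y_0)(y-y_0)H(a,v,y),
\]
where $H$ is smooth, uniformly in $y_0$. Put $\psi=f_x/f_y$. Implicit differentiation gives $\partial_vG(a,y_0,y)=\psi(a,y)/\psi(a,y_0)$, so that $H(a,y_0,y_0)=\partial_y\log|\psi|(a,y_0)$. Thus $\partial_aH(a,y_0,y_0)$ is the curvature \eqref{eq:curv}. As $Q_0$ is small, $\partial_aH$ has a fixed sign and is bounded away from zero.

Substitute $y=y_0+\rho\theta$ with $|\theta|\le2$. Integrating $\partial_vG$ and $\partial_aG$ along the segment from $(\tilde a,\tilde v)$ to $(a,v)$ shows that the difference of two curves is
\begin{equation}\label{eq:diff}
(v-\tilde v)+\omega\theta+O\bigl(\rho(|v-\tilde v|+|\omega|)\bigr)\quad\text{in }C^2[-2,2],\qquad|\omega|\asymp\rho\tau|a-\tilde a|.
\end{equation}
The constant in the $O$ term does not depend on $\kappa$, and $\rho$ is at most the side of $Q_0$. The family is therefore transversal, and the $C^2$ distance is comparable to $|v-\tilde v|+\rho\tau|a-\tilde a|$.

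\smallskip\noindent\textit{Step 3: clusters.}
Put $w=\max(\rho\tau^2,\delta)$. Group the curves into \emph{clusters} according to $J$ and to the dyadic interval of length $w$ that contains $v$. For a cluster $\mathcal F$, let $P$ be the union of its sets $Y$. By \eqref{eq:diff}, a cluster has $C^2$ diameter $O(w)$, and two curves that share a point have $|v-\tilde v|\lesssim w$. So each point of $B^2$ belongs to $O(1)$ of the sets $P$. By H\"older's inequality, \eqref{eq:quad} follows if each cluster satisfies
\begin{equation}\label{eq:cluster}
\sum_{\mathcal F}|Y|\lesssim\delta^{-1/3-O(\eta)}|P|^{2/3}|\mathcal F|^{1/3}.
\end{equation}

Sparsity gives $|\mathcal F|\lesssim\sqrt{\tau w}/\delta$ and $|P|\lesssim\sqrt{\rho w}/\delta$. Since $\rho\le w/\tau^2$, we get $|P|^{1/3}|\mathcal F|^{2/3}\lesssim w^{2/3}/\delta$. If $w\le\delta^{1-\eta}$, the trivial bound $\sum|Y|\le|P||\mathcal F|$ now proves \eqref{eq:cluster}.

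\smallskip\noindent\textit{Step 4: incidences.}
In the remaining case $w=\rho\tau^2$ and $\Delta:=\delta/w\le\delta^\eta$. Subtract one fixed member of the cluster from all curves and all ordinates, and divide by a large multiple of $w$. The curves now form a transversal family of norm at most $1/2$. Their distances are comparable to those of the parameters $(v/w,a/\tau)$, which lie in a unit square. By sparsity, a parameter square of side $r\ge\Delta$ contains at most
\[
O\bigl(\sqrt{r\tau/\delta}\,\sqrt{rw/\delta}\bigr)=O(K_1r/\Delta)
\]
members, where $K_1=(\rho\tau)^{-1/2}$.

For each curve, assign every point of $Y$ to a $\Delta$-square that lies in the same column and meets the graph. A column corresponds to an interval of length $\rho\Delta=\delta/\tau^2$ in $b$, so a square receives $O(1/\tau)$ points from that curve. By dyadic pigeonholing there are numbers $\nu\lesssim1/\tau$ and $M$, a subfamily $\mathcal F'$, and sets of squares $\mathcal P(F)$ for $F\in\mathcal F'$, such that:
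\begin{itemize}
\item[--] $M\le|\mathcal P(F)|<2M$, and each of these squares receives between $\nu$ and $2\nu$ points of $Y$;
\item[--] together they receive a fraction $\gtrsim1/L$ of $Y$;
\item[--] $\sum_{\mathcal F}|Y|\lesssim L^3\nu M|\mathcal F'|$.
\end{itemize}
By \eqref{eq:frost}, a disk of radius $\Delta^{\epsilon_1}$ meets a fraction $O(L\Delta^{\eta\epsilon_1})\le\Delta^{\eta\epsilon_1/2}$ of $\mathcal P(F)$. Each selected square has at least $\nu$ points of $P$ within distance $O(\Delta)$, so $|\bigcup\mathcal P(F)|\lesssim|P|/\nu$.

Take a maximal subfamily of $\mathcal F'$ with at most $r/\Delta$ members in each dyadic parameter square of side $r\in[\Delta,1]$. Every omitted member lies in a square where equality holds. The maximal such squares are disjoint, so the subfamily has $\gtrsim|\mathcal F'|/K_1$ members. A fixed fraction of it is $\Delta$-separated, and Lemma \ref{lem:te} gives
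\[
|P|/\nu\gtrsim\Delta^{1/2+\eta}M^{3/2}|\mathcal F'|/K_1 .
\]
Solving for $M$, we obtain
\[
\nu M|\mathcal F'|\lesssim\delta^{-\eta}\bigl(\nu K_1^2/\Delta\bigr)^{1/3}|P|^{2/3}|\mathcal F|^{1/3},\qquad
\frac{\nu K_1^2}{\Delta}\lesssim\frac1\tau\cdot\frac1{\rho\tau}\cdot\frac{\rho\tau^2}{\delta}=\frac1\delta .
\]
This proves \eqref{eq:cluster}, and hence \eqref{eq:quad}.

\smallskip\noindent\textit{Step 5: induction on the scale.}
Let $\mathcal K(\tau)$ be the best constant in
\[
|S\cap(A\times B\times C)|\le\mathcal K(\tau)\sqrt{|A||B||C|}
\]
for $2$-sparse sets whose product lies in a dyadic cube of side $\tau$. If $\tau\le\delta^{1/3}$, then \eqref{eq:triv} gives $\mathcal K(\tau)\lesssim(\tau/\delta)^{1/4}\le\delta^{-1/6}$.

Let $\tau>\delta^{1/3}$. The hypotheses are symmetric in $x$ and $y$, so we may assume $|B|\le|A|$. Then \eqref{eq:quad} gives $N\lesssim\delta^{-1/3-O(\eta)}|A||B|$. For $c\in C$, let $a_c$ be a median of the first coordinates of the triples $(a,b,c)\in S\cap(A\times B\times C)$. Call such a triple \emph{far} if $|a-a_c|>\kappa\tau$, and \emph{near} otherwise.

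Suppose that $n_c$ far triples have third coordinate $c$. Each of them can be paired with every triple on the other side of the median, which yields at least $n_c^2/4$ quadruples counted by $N$. A quadruple arises from $O(1)$ values of $c$. Therefore
\[
\sum_cn_c\lesssim\sqrt{|C|N}\lesssim\delta^{-1/6-O(\eta)}\sqrt{|A||B||C|}.
\]

For the near triples, divide the cube into subcubes $q$ of side $\kappa\tau$, keeping those that meet $S$. Let $A_q$ and $B_q$ be the parts of $A$ and $B$ in the corresponding sides of $q$. Let $C_q$ be the set of $c$ that have a near triple in $q$. The near triples of one $c$ form a set of diameter $O(\kappa\tau)$, so $\sum_q|C_q|\lesssim|C|$. Only $O(1)$ of the subcubes lie above a given square, so $\sum_q|A_q||B_q|\lesssim|A||B|$. Neither constant depends on $\kappa$. By the Cauchy--Schwarz inequality, the number of near triples is at most $C_1\mathcal K(\kappa\tau)\sqrt{|A||B||C|}$, with $C_1\ge2$ independent of $\kappa$. Thus
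\[
\mathcal K(\tau)\le C_1\mathcal K(\kappa\tau)+C_{\eta,\kappa}\,\delta^{-1/6-O(\eta)}.
\]
Choose $\kappa$ with $C_1\le\kappa^{-\eta}$, and iterate at most $1+L/\log(1/\kappa)$ times. This gives $\mathcal K\lesssim\delta^{-1/6-O(\eta)}$ on all of $Q_0$. Squaring completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:three}}

Part (2) follows from Propositions \ref{prop:red} and \ref{prop:count}, which show that $e_R^+\le c_0/p$ forces $R\ge c_\epsilon p^{5/3-\epsilon}$.

For parts (1) and (3), divide the unit cube into finitely many small dyadic cubes and treat each one separately. If a cube meets the boundary, then after permuting and reflecting axes the region is $\{z<f(x,y)\}$ there, with $f$ defined on a neighborhood of the base square. Over a subsquare of side $\rho$, the graph lies in a box of height $O(\rho)$. The part of the cube below that box is a single nonnegative component. It remains to approximate within these boxes, and restriction to a product set does not increase either rank.

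\smallskip\noindent\textit{Part (1).}
Use squares of dyadic side $h$. Put $g_1=f_x$, $g_2=f_y$ and
\[
\gamma_i=|\nabla g_i|+h,\qquad\Psi=\sum_{i=1}^2\frac{\gamma_i^2}{|g_i|+h^2}.
\]
We first show that $\int\Psi\lesssim\log(1/h)$ over the base. Let $\chi\ge0$ be a smooth cutoff equal to one there, and let $\Lambda(t)=\operatorname{sgn}(t)\log(1+|t|/h^2)$. Since $g_i$ is $C^2$, integration by parts gives
\[
\int\chi\,\frac{|\nabla g_i|^2}{|g_i|+h^2}=-\int\Lambda(g_i)\operatorname{div}(\chi\nabla g_i)\lesssim\log(1/h).
\]
The remaining contribution to $\Psi$ is bounded, so the claim follows.

In each square choose a point $(x_0,y_0)$ where $\Psi$ is at most its average over that square. Evaluate $g_i,\gamma_i,\Psi$, $f_0=f$ and $b=f_{xy}$ at this point, and note that $|b|\le\gamma_i$. Define
\[
U(x)=f(x,y_0)-f_0,\qquad V(y)=f(x_0,y)-f_0,\qquad W(z)=z-f_0 .
\]
Then $f-f_0=U+V+b(x-x_0)(y-y_0)+O(h^3)$. We claim that there is $\lambda$, either zero or with $h\lesssim|\lambda|\lesssim h^{-4}$, such that on the square
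\begin{equation}\label{eq:normal}
|f-f_0-U-V-\lambda UV|\lesssim h^3(1+\Psi).
\end{equation}
There are three cases.
\begin{itemize}
\item[--] If $|b|\le h$, take $\lambda=0$.
\item[--] If $|g_i|<h\gamma_i$ for some $i$, then $\Psi\ge\gamma_i/(2h)$. So $|b|h^2\le2h^3\Psi$, and again $\lambda=0$ works.
\item[--] Otherwise take $\lambda=b/(g_1g_2)$, which is in the stated range because $h^2\le|g_i|\lesssim1$. Taylor's formula gives $U=g_1(x-x_0)\{1+O(h\gamma_1/|g_1|)\}$, and similarly for $V$. Hence $\lambda UV$ differs from $b(x-x_0)(y-y_0)$ by $O(|b|h^3\sum_i\gamma_i/|g_i|)=O(h^3\Psi)$.
\end{itemize}
By \eqref{eq:normal}, replacing the region in every box by $\{W<U+V+\lambda UV\}$ changes a total volume $O(h^3\log(1/h))$.

Next we bring this inequality to the form required by Lemma \ref{lem:add}. If $\lambda=0$, round $U,V,W$ to multiples of $h^3$. If $\lambda\ne0$, the inequality reads
\[
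\lambda^{-1}(1+\lambda W)<\lambda^{-1}(1+\lambda U)(1+\lambda V).
\]
Each of the three brackets is $O(h^{-3})$ in the box. Round a bracket $u$ to a number $\pm(1+h^{10})^k$, with an integer $|k|\le h^{-11}$ and an error $O(h^{10}(1+|u|))$. Each side of the inequality changes by $O(h^3)$. On each of the eight product sets where the three signs are fixed, the rounded inequality is either constant or of the form $\pm\{k_1(x)+k_2(y)-k_3(z)\}<0$. In both cases, rounding affects only points with $|W-U-V-\lambda UV|\lesssim h^3$, whose total volume is $O(h^3)$.

Now apply Lemma \ref{lem:add} with $M=1/h$. There are $O(h^{-2})$ boxes, of total volume $O(h)$. The squared error is $O(h^3\log^4(1/h))$, the nonnegative rank is $O(h^{-5}\log(1/h))$, and the rank is $O(h^{-4}\log(1/h))$. This proves part (1).

\smallskip\noindent\textit{Part (3).}
If $f_x$ or $f_y$ vanishes identically, then $z<f$ is an additive inequality, and the proof of Theorem \ref{thm:any}(2) applies. Otherwise let $\mathcal Z$ be the zero set of $f_xf_y$ in a slightly enlarged closed base square. It is a finite union of points and arcs of finite length. The {\L}ojasiewicz inequality gives $|f_xf_y|\gtrsim\min\{1,\operatorname{dist}(\cdot,\mathcal Z)\}^C$ on the base; see \citet{BM}.

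Take the maximal dyadic squares of side $\rho\ge h$ whose distance from $\mathcal Z$ is at least $\rho$. There are $O(1/\rho)$ of each size. The rest of the base is covered by $O(1/h)$ squares of side $h$. Their boxes have total volume $O(h^2)$, and we discard them.

On a selected square, flatness gives $f_x/f_y=\alpha'(x)/\beta'(y)$ for some functions $\alpha,\beta$ that vanish at its center. With a larger $C$, we can take $|\alpha'|$ and $|\beta'|$ in $[h^C,h^{-C}]$. In the coordinates $(\alpha,\beta)$ the square is a rectangle and $f_\alpha=f_\beta$. So $f=\Gamma(\alpha+\beta)$, where $h^C\le|\Gamma'|\le h^{-C}$ after increasing $C$ again. Extend $\Gamma$ linearly to the whole line. The region in the box is then
\[
\pm\{\Gamma^{-1}(z)-\alpha(x)-\beta(y)\}<0 .
\]
Round the three functions to multiples of $h^{C+2}$. This moves the surface by $O(h^2)$ and produces integers of size $h^{-O(1)}$.

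Apply Lemma \ref{lem:add} with $M=2\rho/h$. The boxes of size $\rho$ have total volume $O(\rho^2)$. They contribute squared error $O(h^2\log^4(1/h))$ and nonnegative rank $O(\rho^2h^{-3}\log(1/h))$. Summing over dyadic $\rho$ gives squared error $O(h^2\log^5(1/h))$ at nonnegative rank $O(h^{-3}\log(1/h))$. This proves part (3). The last statement of the theorem follows with Theorem \ref{thm:any}(1). \qed

\subsection*{Proof of Corollary \ref{cor:ell}}

The diagonal case is Theorem \ref{thm:any}. It remains to show that a flat boundary forces $\Sigma$ to be diagonal. The first coordinate of the normal vanishes on an ellipse $\mathcal E$, which lies in the plane $(\Sigma(x-c))_1=0$. Near all but finitely many points of $\mathcal E$, the boundary is a graph $z=f(x,y)$ with $f_y\ne0$, and $\mathcal E$ is given by $f_x=0$. Also $f_{xx}\ne0$, because the Hessian of $f$ is definite.

Multiply \eqref{eq:curv} by $f_x^2$ and let $f_x\to0$. Flatness gives $f_{xx}f_{xy}=0$ on $\mathcal E$, and so $f_{xy}=0$ there. Since $f_{xx}\,dx+f_{xy}\,dy=0$ along $\mathcal E$, the first coordinate is constant on an arc of $\mathcal E$. This arc spans the plane, so $\Sigma_{12}=\Sigma_{13}=0$. The other rows are treated in the same way. \qed

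\subsection*{Proof of Proposition \ref{prop:est}}

Identify arrays with step functions. Voxel averaging is an orthogonal projection that does not increase nonnegative rank, which gives $m_{R,p}\le e_R^+$. For any array $B$,
\[
\|\one_\Omega-B\|_{L^2}^2=\|\one_\Omega-B_p\|_{L^2}^2+p^{-D}\|B_p-B\|_F^2 .
\]
The first term on the right is $O(1/p)$, because $O(p^{D-1})$ voxels meet the boundary. This proves (1).

For (2), put $t=\vect(B-B_p)$. Up to a constant, the average squared residual is $t^{\sf T}\hat\Sigma t-2\hat s^{\sf T}t$, where $\hat\Sigma\to I$ and $\hat s\to0$ almost surely. The arrays of nonnegative rank at most $R$ form a closed set \citep{LC} that contains zero. For large samples, minimizers therefore exist and are bounded. The criterion converges to $\|t\|^2$ uniformly on bounded sets, and the claim follows. \qed

\begin{thebibliography}{99}\small
\bibitem[Bazarkhanov and Temlyakov(2015)]{BT} Bazarkhanov, D. and V. Temlyakov (2015). Nonlinear tensor product approximation of functions. \emph{J. Complexity} 31, 867--884.
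\bibitem[Bierstone and Milman(1988)]{BM} Bierstone, E. and P. Milman (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\bibitem[Blaschke and Bol(1938)]{BB} Blaschke, W. and G. Bol (1938). \emph{Geometrie der Gewebe}. Springer.
\bibitem[Demeter and O'Regan(2025)]{DO} Demeter, C. and W. O'Regan (2025). Incidence estimates for quasi-product sets and applications. arXiv:2511.15899.
\bibitem[Fawzi and Parrilo(2014)]{FP} Fawzi, H. and P. Parrilo (2014). Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. arXiv:1404.3240.
\bibitem[Karp and Rabin(1987)]{KR} Karp, R. and M. Rabin (1987). Efficient randomized pattern-matching algorithms. \emph{IBM J. Res. Dev.} 31, 249--260.
\bibitem[Kol et al.(2019)]{KMSY} Kol, G., S. Moran, A. Shpilka, and A. Yehudayoff (2019). Approximate nonnegative rank is equivalent to the smooth rectangle bound. \emph{Comput. Complexity} 28, 1--25.
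\bibitem[Lim and Comon(2009)]{LC} Lim, L.-H. and P. Comon (2009). Nonnegative approximations of nonnegative tensors. \emph{J. Chemometrics} 23, 432--441.
\bibitem[Nisan(1993)]{Nisan} Nisan, N. (1993). The communication complexity of threshold gates. In \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, Vol.~1.
\bibitem[O'Regan et al.(2026)]{OWY} O'Regan, W., S. Wu, and G. Yi (2026). Two-ends Furstenberg inequality for transversal families and applications to Fourier decay. arXiv:2607.08461.
\bibitem[Orponen et al.(2025)]{OPY} Orponen, T., A. Py\"or\"al\"a, and G. Yi (2025). Furstenberg set theorem for transversal families of functions. arXiv:2508.19047.
\bibitem[Qi et al.(2016)]{QCL} Qi, Y., P. Comon, and L.-H. Lim (2016). Semialgebraic geometry of nonnegative tensor rank. arXiv:1601.05351.
\bibitem[Raz et al.(2015)]{RSZ} Raz, O., M. Sharir, and F. de Zeeuw (2015). Polynomials vanishing on Cartesian products: the Elekes--Szab\'o theorem revisited. arXiv:1504.05012.
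\bibitem[Raz and Zahl(2021)]{RZ} Raz, O. and J. Zahl (2021). On the dimension of exceptional parameters for nonlinear projections, and the discretized Elekes--R\'onyai theorem. arXiv:2108.07311.
\bibitem[Vandermeulen and Ledent(2022)]{VL} Vandermeulen, R. and A. Ledent (2022). Beyond smoothness: incorporating low-rank analysis into nonparametric density estimation. arXiv:2204.00930.
\bibitem[Wang and Wu(2025)]{WW} Wang, H. and S. Wu (2025). Two-ends Furstenberg estimates in the plane. arXiv:2509.21869.
\bibitem[Zhou et al.(2012)]{ZLZ} Zhou, H., L. Li, and H. Zhu (2012). Tensor regression with applications in neuroimaging data analysis. arXiv:1203.3209.
\end{thebibliography}

\end{document}
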